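# WEAK CONVERGENCE OF THE EMPIRICAL CHARACTERISTIC FUNCTION AND THE GEOMETRY OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $P$ be a law on a separable Banach space $E$, and let $C_n$ be its normalized empirical characteristic function, regarded as a process on the unit ball of $E^*$. On the line, by a theorem of Marcus, $C_n$ converges weakly whenever its Gaussian limit is sample continuous. We prove that this is true for every law on $E$ if and only if $E$ has cotype 2, and in that case we give a necessary and sufficient condition on $P$. We also prove that the Dudley–Fernique criterion, with Gaussian measures on $E^*$ in place of Lebesgue measure, is valid on the ball for every spectral measure on $E$ if and only if $E$ is K-convex. In both classes of spaces, the Marcus–Pisier comparison of Rademacher and Gaussian random Fourier series holds on the ball.

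Let $X,X_1,X_2,\dots$ be independent random variables with law $P$ on a real separable Banach space $E$. For $t\in E^*$ put
$$c(t):=\mathbb Ee^{i\langle t,X\rangle},\qquad C_n(t):=n^{-1/2}\sum_{k\le n}\big(e^{i\langle t,X_k\rangle}-c(t)\big).$$
The closed unit ball $K$ of $E^*$ is compact and metrizable in the weak\* topology, and $C_n$ is a random element of the space $C(K)$ of continuous complex functions with the sup norm. Its finite-dimensional distributions converge to those of a complex Gaussian process $C_\infty$. We call a process bounded, or continuous, if it has a version with such paths on $K$.

Throughout, $g,g_1,g_2,\dots$ are independent standard normal variables and $\epsilon_1,\epsilon_2,\dots$ are independent signs. The letter $L$ denotes a universal constant which may change at each occurrence, and $\asymp$ means equality up to such constants. Two definitions are needed.

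**DEFINITION.** For a finite Borel measure $Q$ on $E$ let
$$\sigma(t)=\sigma_Q(t):=\Big(\int|e^{i\langle t,x\rangle}-1|^2\,dQ(x)\Big)^{1/2}.$$
This function is even and subadditive. Let $\xi_Q$ be the real centered Gaussian process with $\xi_Q(0)=0$ and $\|\xi_Q(s)-\xi_Q(t)\|_2=\sigma_Q(s-t)$. It is the stationary process with spectral measure $Q$, less its value at $0$. Put $w(Q):=\mathbb E\sup_K|\xi_Q|$, the supremum being taken over a countable dense set.

We use freely the comparison theorems for Gaussian processes [10, §3.3]: decreasing the $L^2$ norms of the increments decreases the expected supremum and preserves continuity. Thus $w$ increases with $Q$. Also, a complex centered Gaussian process which vanishes at $0$ and has increments of norm $\sigma_Q(s-t)$ has expected norm $\asymp w(Q)$, and it is continuous iff $\xi_Q$ is. For $Q=P$, one such process is $C_\infty+g(c-1)$. So $C_\infty$ is bounded, or continuous, iff $\xi_P$ is.

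**DEFINITION.** $E$ has *cotype 2*, with constant $\kappa\geq1$, if $(\sum\|x_j\|^2)^{1/2}\le\kappa\,\mathbb E\|\sum\epsilon_jx_j\|$ for all finite sequences in $E$. It is *K-convex*, with constant $\chi\ge 1$, if the projections $f\mapsto\sum_{j\le N}g_j\mathbb E(g_jf)$ have norm at most $\chi$ on $L^2(E)$ for all $N$.

The dual of a K-convex space is K-convex with the same constant. By Pisier's theorem [13], $E$ is K-convex iff it has type $p$ for some $p>1$, iff it does not contain the spaces $\ell_1^n$ uniformly. No space in either class contains $c_0$. An infinite-dimensional $L^p$ space has cotype 2 for $1\le p\le2$ and is K-convex for $1<p<\infty$.

For $E=\mathbf R$, Marcus [11] proved that $C_n$ converges weakly iff $C_\infty$ is continuous. By the theorem of Dudley [4] and Fernique [5], this happens iff
$$\int_0^1(\log N(u))^{1/2}\,du<\infty,\tag{1}$$
where $N(u)$ is the covering number of $K$ for the distance $\sigma_P(s-t)$. Yukich [19] replaced (1) by a bracketing condition, and by a tail condition, under a monotonicity assumption on the density of $P$. Csörgő [3] treated $\mathbf R^d$, and Marcus and Pisier [12] developed the theory on locally compact groups.

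The necessity of (1) rests on Haar measure, and it fails in infinite dimensions, already for ellipsoids [4]. The empirical characteristic function in a Banach space was studied by Kolchinskii [9]. If $X$ itself satisfies the central limit theorem, then $C_n$ converges by the contraction principle [18, Theorem 2.10.6]. But this requires moments of $X$, of which (1) asks almost nothing. Convergence in an $L^2$ norm is used in [6], and the uniform bounds of [16] require a second moment and grow with the dimension.

We determine the spaces in which these theorems remain true. Let $G=\sum g_jt_j$ with $t_j\in E^*$. If the series converges a.s. in norm, or if $\sum\|t_j\|^2<\infty$, then $\sigma_P(\sum_{j\le N}g_jt_j)$ converges in probability, and we denote the limit by $\sigma_P(G)$. Our substitute for (1) is
$$\int_0^1\Big(\log\frac1{\Pr(\sigma_P(G)\le u)}\Big)^{1/2}du<\infty.\tag{2}$$

**THEOREM 1.** *$E$ has cotype 2 iff, for every law $P$ on $E$, continuity of $C_\infty$ implies weak convergence of $C_n$ in $C(K)$. If $E$ has cotype 2, the following are equivalent:*

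*(i) $C_n$ converges weakly in $C(K)$;*

*(ii) $C_\infty$ is bounded;*

*(iii) (2) holds whenever $\sum\|t_j\|^2<\infty$.*

*Moreover, in this case*
$$\sup_n\mathbb E\|C_n\|\le L\kappa^{3/2}w(P).\tag{3}$$

The first assertion is a nonlinear form of Jain's theorem [8], [10, Theorem 10.7], that cotype 2 spaces are those in which every pregaussian variable satisfies the central limit theorem. Here no moment of $X$ need be finite.

**THEOREM 2.** *In any $E$, boundedness of $\xi_P$ implies (2) for every Gaussian series $G$ which converges a.s. in the norm of $E^*$. The converse holds for all laws $P$ iff $E$ is K-convex. If $E$ is K-convex, a bounded $\xi_P$ is continuous.*

**THEOREM 3.** *Suppose that $E$ has cotype 2 or is K-convex. There is a constant $A=A(E)$ such that, for all finite sequences $a_k\in\mathbf C$ and $x_k\in E$,*
$$\mathbb E\Big\|\sum g_ka_ke^{i\langle\cdot,x_k\rangle}\Big\|\le A\,\mathbb E\Big\|\sum\epsilon_ka_ke^{i\langle\cdot,x_k\rangle}\Big\|.\tag{4}$$
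*An infinite series $\sum\epsilon_ka_ke^{i\langle\cdot,x_k\rangle}$ converges a.s. in $C(K)$ iff $Q=\sum|a_k|^2\delta_{x_k}$ is finite and $w(Q)<\infty$.*

Some hypothesis is needed in (4). In $c_0$, with $a_k=1$ and $x_k=N^{1/2}e_k$ for $k\le N$, the two expectations have orders $(N\log N)^{1/2}$ and $N^{1/2}$. We do not know whether (4) holds in every space of finite cotype.

For the proofs we rewrite (2). For a random variable $Y\ge0$ let
$$f(\lambda):=-\log\mathbb Ee^{-\lambda Y^2},\qquad\Lambda(Y):=\int_0^\infty f(\lambda)\lambda^{-3/2}d\lambda.$$
Since $f(\lambda)\ge\mathbb E(1-e^{-\lambda Y^2})$, we have $\Lambda(Y)\ge\mathbb EY$. If $Y\le a$, then
$$a+\Lambda(Y)\asymp a+\int_0^a\big(-\log\Pr(Y\le u)\big)^{1/2}du.\tag{5}$$
Indeed, let $u_k$ be the quantile of $Y$ of order $e^{-2^k}$, $k\ge0$. Then $f(\lambda)\le2^{k+1}$ for $\lambda\le2^k/u_k^2$, $f(\lambda)\ge2^{k-2}$ for $\lambda\ge2^k/u_k^2$, and $f(\lambda)\le\lambda a^2$. So both sides of (5) are $\asymp a+\sum2^{k/2}u_k$.

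By (5), the majorizing measure theorem [5], [17], [10, Chapters 11, 12] takes the following form. If a centered Gaussian process $\xi$ has canonical distance $d$ and $(T,d)$ is compact, then
$$\mathbb E\sup_T\xi\asymp\inf_Y\sup_{t\in T}\Lambda(d(t,Y)),\tag{6}$$
where $Y$ ranges over random points of $T$. For finite $T$ we may allow $Y$ to lie in a larger space, because replacing it by a nearest point of $T$ at most doubles each $d(t,Y)$.

Now put
$$\phi(\lambda)=\phi_{Q,G}(\lambda):=-\log\mathbb Ee^{-\lambda\sigma_Q^2(G)},\qquad I(Q,G):=\Lambda(\sigma_Q(G)).$$
By (5), condition (2) says that $I(P,G)<\infty$. A *Gaussian vector* will be a finite sum $G=\sum g_jt_j$, and it is *admissible* if $\sum\|t_j\|^2\le1$. We identify a finite-dimensional subspace of $E^*$ containing $G$ with $\mathbf R^d$, and $Q$ with its image in the dual of that subspace. Let $\Sigma$ be the covariance of $G$. We write $\preceq$ for the order on symmetric matrices, $\|\cdot\|_1$ for the trace norm, and $D(V\|G)$ for the relative entropy of the law of $V$ with respect to that of $G$. Four properties will be used.

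(P1) By the Gibbs variational principle, $\phi(\lambda)=\min_V\{D(V\|G)+\lambda\mathbb E\sigma_Q^2(V)\}$. Thus $\phi$ is increasing and concave, both in $\lambda$ and in $Q$. Also $I(aQ,G)=a^{1/2}I(Q,G)$ and $I(Q,G)\asymp\sum_{j\in\mathbf Z}2^{-j}\phi(4^j)$.

(P2) $\phi$ increases with $\Sigma$. Indeed $e^{-\lambda\sigma^2}$ is the characteristic function of a compound Poisson vector $S$, so $e^{-\phi(\lambda)}=\mathbb Ee^{-\langle\Sigma S,S\rangle/2}$. Since $\sigma(bt)\le b\sigma(t)$ for positive integers $b$, it follows that $I(Q,bG)\le2bI(Q,G)$ for all real $b\ge1$.

(P3) If $\Theta\succeq0$ and $\sigma_{Q'}(t)\le\sigma_Q(t)+\langle\Theta t,t\rangle^{1/2}$ for all $t$, then
$$I(Q',G)\le L\big(I(Q,G)+\|\Theta^{1/2}\Sigma^{1/2}\|_1\big).$$
Indeed, weighting the law of $G$ by $e^{-2\lambda\langle\Theta t,t\rangle}$ and normalizing gives a Gaussian law with smaller covariance. By (P2),
$$\phi_{Q',G}(\lambda)\le\phi_{Q,G}(2\lambda)+\tfrac12\log\det(\mathrm{Id}+4\lambda\Sigma^{1/2}\Theta\Sigma^{1/2}).$$
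Now integrate, using $\int_0^\infty\log(1+a\lambda)\lambda^{-3/2}d\lambda=2\pi a^{1/2}$.

(P4) If $G$ is standard, then $-\log\mathbb Ee^{-\lambda\sigma^2(G-y)}\le\phi(\lambda)+|y|^2/2$. Indeed, since $\sigma$ is even, the expectation equals $e^{-|y|^2/2}\,\mathbb E[e^{-\lambda\sigma^2(G)}\cosh\langle G,y\rangle]$.

All three theorems follow from the next lemma. Only part (c) makes an assumption on $E$.

**LEMMA 1.** *Let $Q$ be a finite measure on $E$, and let $G$ denote a Gaussian vector.*

*(a) If $T\subset K$ is finite, then $\mathbb E\max_T\xi_Q\le L\sup I(Q,G)$. The supremum is over all $G=\sum_{j\le N}g_j\mathbb E(g_jZ)$, where $Z$ is a function of $g_1,\dots,g_N$ with values in $\operatorname{conv}T$.*

*(b) If $\mathbb E\|G\|^2\le1$, then $I(Q,G)\le Lw(Q)$.*

*(c) If $E$ has cotype 2 and $G$ is admissible, then $I(Q,G)\le L\kappa^{3/2}w(Q)$.*

*(d) Let $Q_\omega$ be a random finite measure with mean $Q$. Let $G_\omega$ be Gaussian vectors in a fixed finite-dimensional subspace, whose covariances $\Sigma_\omega$ depend measurably on $\omega$ and have mean $\operatorname{Cov}G$. Then $\mathbb E_\omega I(Q_\omega,G_\omega)\le LI(Q,G)$.*

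We first draw some consequences.

Suppose that $E$ has cotype 2. For $G$ as in (a), the inequalities of Bessel and Jensen give $\operatorname{Cov}G\preceq\mathbb EZ\otimes Z\preceq\sum_Tp_t\,t\otimes t$ for a probability vector $p$. The last matrix is the covariance of an admissible vector. Hence, by (P2) and (c),
$$w(Q)\le L\sup_{G\text{ admissible}}I(Q,G)\le L\kappa^{3/2}w(Q).\tag{7}$$
Apply (a) to a random measure $Q_\omega$. By Fatou's lemma $I$ is lower semicontinuous in the covariance, so a suitable $p=p(\omega)$ can be chosen rational and measurable. Its mean is again a probability vector. Applying (d) and (c), and letting $T$ increase to a dense set, we get
$$\mathbb E_\omega w(Q_\omega)\le L\kappa^{3/2}w(\mathbb E_\omega Q_\omega).\tag{8}$$

Suppose instead that $E$ is K-convex. The vectors in (a) satisfy $\mathbb E\|G\|^2\le\chi^2$. So (P2) and (b) give
$$w(Q)\le L\chi\sup_{\mathbb E\|G\|^2\le1}I(Q,G)\le L\chi\,w(Q).\tag{9}$$

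In either case there are constants $A_1<\infty$ and $2\le q<\infty$, depending only on $E$, such that
$$\frac1n\sum_{j\le n}w(Q_j)\le A_1n^{-1/q}\,w\Big(\sum_{j\le n}Q_j\Big).\tag{10}$$
For cotype 2 this follows from (8), with $q=2$. In the K-convex case $E^*$ has type $p\in(1,2]$, with some constant $\tau\geq1$. Take independent $G_j$ with $\mathbb E\|G_j\|^2\le1$, and let $G=n^{-1/2}\sum G_j$. Then $(\mathbb E\|G\|^2)^{1/2}\le\tau n^{1/p-1/2}$. By (d), (P2) and (b),
$$\frac1n\sum I(Q_j,G_j)\le Ln^{-1/2}I\Big(\sum Q_j,G\Big)\le L\tau n^{1/p-1}w\Big(\sum Q_j\Big).$$
Together with (9) this gives (10).

Next assume that $w(P)<\infty$ and that $E$ belongs to either class. Let $P^R$ be the restriction of $P$ to $\{\|x\|>R\}$. Then
$$w(P^R)\to0\quad\text{as }R\to\infty.\tag{11}$$
Otherwise there would be infinitely many disjoint annuli such that the restrictions of $P$ to them have $w$ bounded below, contrary to (10).

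Under the same assumptions let $X_R:=X1_{\{\|X\|\le R\}}$, where $R\ge1$. For $s,t\in K$,
$$\|\langle s-t,X_R\rangle\|_2\le\tfrac{\pi}{2}R\,\sigma_P((s-t)/R).$$
So the centered Gaussian process with covariance $\mathbb E\langle s,X_R\rangle\langle t,X_R\rangle$ is bounded on $K$. It is represented by the series $\sum g_j\mathbb E(f_j(X)X_R)$, where $(f_j)$ is an orthonormal basis of $L^2(P)$. The partial sums of this series are bounded in $L^1(E)$. As $E$ does not contain $c_0$, the series converges a.s. in $E$, by the theorem of Hoffmann-Jørgensen and Kwapień [10, §9.3]. Consequently
$$X_R-\mathbb EX_R\text{ is pregaussian in }E,\quad\text{and }\xi_{P-P^R}\text{ is continuous}.\tag{12}$$

Finally, the suprema in (7) and (9), with $Q=P$, are finite iff (2) holds for all the corresponding infinite series. If the supremum is finite, apply Fatou's lemma to the partial sums, and use (P2) to rescale. If it is infinite, choose independent $G_k$ in the class with $I(P,G_k)\ge4^k$. Then $G=\sum2^{-k}G_k$ is a series of the required kind, and (P2) gives $I(P,G)\ge2^{k-1}$ for all $k$.

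**PROOF OF THEOREM 1.** Let $E$ have cotype 2. Clearly (i) implies (ii), and we have just seen that (ii) and (iii) are equivalent.

Let $P_n$ be the empirical measure. For a Borel set $B$ put $f_t(x)=(e^{i\langle t,x\rangle}-1)1_B(x)$. Gaussian symmetrization and (8) give
$$\mathbb E\sup_{t\in K}\Big|n^{-1/2}\sum_{k\le n}(f_t(X_k)-\mathbb Ef_t(X))\Big|\le L\,\mathbb Ew(P_n|_B)\le L\kappa^{3/2}w(P|_B).$$
With $B=E$ this is (3).

Assume (ii), and take $B=\{\|x\|>R\}$. By (11), $C_n$ is approximated in $L^1(C(K))$, uniformly in $n$, by the corresponding process for $X_R$. By (12) and Jain's theorem, $X_R-\mathbb EX_R$ satisfies the central limit theorem in $E$. Lipschitz images of uniformly bounded Donsker classes are Donsker [18, Theorem 2.10.6], so the process for $X_R$ converges weakly. Hence $(C_n)$ is tight, and (i) follows.

Now suppose that $E$ does not have cotype 2. The definition is unchanged if Gaussian variables replace the signs [10, §9.2]. Let $n_l=16^l$ for $l\geq1$. There are finitely many nonzero $x_j$, depending on $l$, with
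$$\sum\|x_j\|^2=1,\qquad\mathbb E\Big\|\sum g_jx_j\Big\|\le\frac1{8n_l}.$$
Let $U_l$ equal $x_j/\|x_j\|$ with probability $\|x_j\|^2$. Then $\mathbb E\langle t,U_l\rangle^2=\sum\langle t,x_j\rangle^2$, and so $\mathbb E|\langle t,U_l\rangle|\le1/(4n_l)$ for $t\in K$.

Let $Q_l$ be the law of $n_lU_l$, and let $P=\sum2^{-l}Q_l$. Comparison with the linear process gives $w(Q_l)\le1$. Each $\xi_{Q_l}$ is a trigonometric polynomial. Hence $\xi_P=\sum2^{-l/2}\xi_{Q_l}$, with independent terms, is continuous.

Fix $n=n_l$ and let $J=\{k\le n:\|X_k\|=n\}$. For $k\in J$ choose $t_k\in K$, depending only on $X_k$, with $\langle t_k,X_k\rangle=n$. Put $t=n^{-1}\sum_J\epsilon_kt_k\in K$. For $k\in J$,
$$\epsilon_k\sin\langle t,X_k\rangle\ge\sin1-\sum_{j\in J,\,j\ne k}|\langle t_j,X_k/n\rangle|.$$
Given $J$, the right side has mean at least $\sin1-\frac14\ge\frac12$. By Jensen's inequality and desymmetrization,
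$$n2^{-l-1}\le\mathbb E\Big\|\sum_{k\le n}\epsilon_ke^{i\langle\cdot,X_k\rangle}\Big\|\le n^{1/2}(2\mathbb E\|C_n\|+1).$$
So $\mathbb E\|C_{n_l}\|\to\infty$, which excludes weak convergence [10, §10.1]. Q.E.D.

**PROOF OF THEOREM 2.** The first assertion follows from Lemma 1(b) and Fatou's lemma. If $E$ is K-convex, the converse follows from (9), and continuity follows from (11) and (12).

Suppose that $E$ is not K-convex, and let $n_l=2^{16^l}$ for $l\ge1$. There are $x_{l,i}$, $i\le n_l$, in the unit ball of $E$ with $\|\sum_ia_ix_{l,i}\|\ge\frac12\sum|a_i|$ for all real $a_i$. Let $P$ give mass $m_l=(\log n_l)^{1/2}/n_l^2$ to each $x_{l,i}$, and put the remaining mass at $0$. Every choice of the values $\langle t,x_{l,i}\rangle=\pm\frac12$ is realized by some $t\in K$. Hence
$$w(P)\ge L^{-1}m_l^{1/2}n_l=L^{-1}(\log n_l)^{1/4}\to\infty.$$

Let $G$ be a Gaussian vector with $\mathbb E\|G\|^2\le1$. Let $S_l$ be the square root of the covariance of $(\langle G,x_{l,i}\rangle)_i$, and let $\gamma$ be standard in $\mathbf R^{n_l}$. Then $\mathbb E\|S_l\gamma\|_\infty\le1$. Averaging $S_l$ over conjugation by signed permutation matrices gives $n_l^{-1}\operatorname{tr}S_l\cdot\mathbb E\|\gamma\|_\infty\le1$. Apply (P3) with $Q=0$, $Q'=P$ and $\Theta=\int x\otimes x\,dP$, and use the triangle inequality for the trace norm:
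$$I(P,G)\le L\sum_lm_l^{1/2}\operatorname{tr}S_l\le L\sum_l(\log n_l)^{-1/4}<\infty.$$
So (2) holds for every convergent Gaussian series, although $\xi_P$ is unbounded. Q.E.D.

**PROOF OF THEOREM 3.** Let $\mathcal G(a)$ and $\mathcal R(a)$ be the Gaussian and Rademacher expectations in (4). Then $\mathcal R\le2\mathcal G$, and
$$\mathcal G(a)\asymp\|a\|_2+w\Big(\sum|a_k|^2\delta_{x_k}\Big).$$
By (10), if $a$ is divided into $n$ disjointly supported parts, the mean of their $\mathcal G$-norms is at most $A_2n^{-1/q}\mathcal G(a)$, where $A_2=A_2(E)$. Take a uniformly random division. It follows that $\mathbb E\,\mathcal G((\delta_ka_k))\le2A_2\theta^{1/q}\mathcal G(a)$ for independent indicators $\delta_k$ of mean $\theta$.

We finish with the standard truncation argument. Since $|g_k|\le u+\int_u^\infty1_{\{|g_k|>v\}}dv$, the contraction principle gives
$$\mathcal G(a)\le u\mathcal R(a)+4A_2\,\mathcal G(a)\int_u^\infty\Pr(|g|>v)^{1/q}dv.$$
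For large $u$ this proves (4).

The partial sums of an infinite series are therefore bounded in $L^1(C(K))$ iff $Q$ is finite and $w(Q)<\infty$. If they are bounded, they form a Cauchy sequence, for otherwise there would be infinitely many disjoint blocks with $\mathcal G$-norms bounded below. For Rademacher series, convergence in $L^1$ and a.s. convergence are equivalent. Q.E.D.

Lemma 1 has still to be proved. We begin with a Gaussian counterpart of Chang's lemma on large Fourier coefficients [2]. The use of entropy for such a lemma comes from [7]. Let $\Pi_F$ denote orthogonal projection onto a subspace $F$.

**LEMMA 2.** *Let $G$ be standard in $\mathbf R^d$, let $Q$ be a finite measure on $\mathbf R^d$, and let $\lambda>0$, $m\ge0$. Suppose that a random vector $V$ satisfies $\lambda\mathbb E\sigma^2(V)\le m$, and that*
$$D(\Pi_FV\|\Pi_FG)\le\dim F+m\quad\text{for every subspace }F.$$
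*Then $\phi(\lambda)\le Lm$, and there is a subspace $W$ with*
$$\dim W\le2m,\qquad\lambda\int\min(1,\operatorname{dist}(x,W)^2)\,dQ\le Lm.\tag{13}$$
*In particular, by (P1), there is always a subspace satisfying (13) with $m=\phi(\lambda)$.*

**PROOF OF LEMMA 2.** Let $h(x)=\|e^{i\langle V,x\rangle}-1\|_2$ and $\eta=e^{-4}/4$. Choose $x_1,x_2,\dots$ successively, for as long as possible, so that
$$h(x_j)<\eta r_j,\qquad r_j:=\min\big(1,\operatorname{dist}(x_j,\operatorname{span}(x_1,\dots,x_{j-1}))\big).$$
These vectors are linearly independent. Let $F$ be their span and $k=\dim F$.

Put $A_j=\{z:|e^{i\langle z,x_j\rangle}-1|\le2\eta r_j\}$. Then $\Pr(V\in A_j)\ge3/4$. Given $\langle G,x_i\rangle$ for $i<j$, the variable $\langle G,x_j\rangle$ is normal with standard deviation at least $r_j$. Its density modulo $2\pi$ is thus at most $(2\pi)^{-1}+(2\pi)^{-1/2}r_j^{-1}$. The set $A_j$ corresponds to an arc of length at most $2\pi\eta r_j$, so the conditional probability that $G\in A_j$ is at most $4\eta$.

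The function $N=\sum1_{A_j}$ depends only on $\Pi_Fz$, and $\mathbb Ee^{4N(G)}\le2^k$. By the variational inequality for relative entropy,
$$3k\le4\mathbb EN(V)\le k+m+k\log2.$$
So $k\le m$. By maximality, $\eta\min(1,\operatorname{dist}(x,F))\le h(x)$ for all $x$.

The vector $V$ is square integrable, since $D(V\|G)<\infty$. Let $F'$ be spanned by the eigenvectors of $\mathbb EV\otimes V$ with eigenvalue greater than $10$, and let $k'=\dim F'$. The same inequality, applied to $|\Pi_{F'}z|^2/4$, gives $\frac52k'\le k'+m+\frac12k'$. So $k'\le m$. Since $\int h^2dQ=\mathbb E\sigma^2(V)$, the space $W=F+F'$ satisfies (13).

For $y\perp W$ we have $\mathbb E\langle V,y\rangle^2\le10|y|^2$. Hence (13) gives
$$\lambda\mathbb E\sigma^2(\Pi_{W^\perp}V)+\lambda\mathbb E\sigma^2(\Pi_{W^\perp}G)\le Lm.$$
Take $G$ independent of $V$, and let $V'=\Pi_WV+\Pi_{W^\perp}G$. Then $D(V'\|G)\le3m$, and $\lambda\mathbb E\sigma^2(V')\le Lm$ by subadditivity. Now (P1) gives $\phi(\lambda)\le Lm$. Q.E.D.

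**PROOF OF LEMMA 1(a).** Identify the span of $T$ with $\mathbf R^d$. By truncation and monotonicity we may assume that $Q$ has bounded support. We shall construct a continuous map $\Sigma\mapsto\Theta(\Sigma)$, from positive definite to positive semidefinite matrices, with the following property. If $G$ and $\Gamma$ are centered Gaussian with covariances $\Sigma$ and $\Theta=\Theta(\Sigma)$, then
$$\mathbb E\max_T\xi_Q\le L\Big(I(Q,G)+\mathbb E\max_{t\in T}\langle\Gamma,t\rangle\Big),\qquad\|\Theta^{1/2}\Sigma^{1/2}\|_1\le LI(Q,G).\tag{14}$$
A fixed point argument will then remove the term containing $\Gamma$.

Change variables by $x\mapsto\Sigma^{1/2}x$ and $t\mapsto\Sigma^{-1/2}t$, so that $G$ is standard. For $j\in\mathbf Z$ let $\mathcal N_j$ be a Poisson process with intensity $4^jQ$, and put
$$A_j=\sum_{x\in\mathcal N_j}x\otimes x,\qquad B_j=(\mathrm{Id}+A_j)^{-1},\qquad M_j=\mathrm{Id}-\mathbb EB_j,\qquad\Theta=\sum_j4^{-j}M_j^2.$$
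We have $0\preceq M_j$ and $\|M_j\|\le\min(1,4^j\int|x|^2dQ)$. So the series converges, and in the original variables its sum depends continuously on $\Sigma$. We prove three estimates.

First, take $W$ from Lemma 2, with $\lambda=4^j$. Let $W'$ be spanned by $W$ and the points of $\mathcal N_j$ at distance more than $1$ from $W$. Since $\mathrm{Id}-B_j$ is dominated by both $\mathrm{Id}$ and $A_j$,
$$\operatorname{tr}(\mathrm{Id}-B_j)\le\dim W'+\operatorname{tr}(\Pi_{W'^\perp}A_j)\le\dim W+\sum_{x\in\mathcal N_j}\min(1,\operatorname{dist}(x,W)^2).$$
Taking expectations gives
$$\operatorname{tr}M_j\le L\phi(4^j).\tag{15}$$
Thus $\operatorname{tr}\Theta^{1/2}\le\sum2^{-j}\operatorname{tr}M_j\le LI(Q,G)$. This is the second part of (14).

Second, fix $N\succeq0$. The map $B\mapsto(B^{-1}+N)^{-1}$ is operator concave on positive definite matrices, because
$$\langle(B^{-1}+N)^{-1}t,t\rangle=\min_y\big\{\langle B(t-N^{1/2}y),t-N^{1/2}y\rangle+|y|^2\big\}.$$
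With $N_j:=(\mathbb EB_j)^{-1}-\mathrm{Id}\succeq0$, this gives $\mathbb E(\mathrm{Id}+A_j+N)^{-1}\preceq(\mathrm{Id}+N_j+N)^{-1}$. Now $A_{j+1}$ is distributed as a sum of four independent copies of $A_j$. Four applications therefore give $N_{j+1}\succeq4N_j$. We have $M_j=N_j(\mathrm{Id}+N_j)^{-1}$, and $y\mapsto y/(1+y)$ is operator monotone. Hence
$$M_j\preceq M_{j+1}(4\,\mathrm{Id}-3M_{j+1})^{-1}\preceq\tfrac14M_{j+1}+\tfrac34M_{j+1}^2.$$
Dividing by $4^j$ and iterating, we obtain
$$M_j\preceq3\cdot4^j\Theta.\tag{16}$$

Third, let $\beta(x)=\langle B_jx,x\rangle$. Adding the point $x$ to $\mathcal N_j$ replaces $B_jx$ by $B_jx/(1+\beta(x))$. The Mecke formula for Poisson processes gives
$$\operatorname{tr}M_j=\mathbb E\operatorname{tr}(A_jB_j)=4^j\int\mathbb E\frac{\beta(x)}{1+\beta(x)}\,dQ,$$
$$\langle M_jt,t\rangle\ge\mathbb E\langle B_jA_jB_jt,t\rangle=4^j\int\mathbb E\frac{\langle B_jt,x\rangle^2}{(1+\beta(x))^2}\,dQ.$$
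Separating the cases $\beta(x)\ge1$ and $\beta(x)<1$, we get
$$4^j\mathbb E\sigma^2(B_jt)\le8\operatorname{tr}M_j+4\langle M_jt,t\rangle.$$
Also $\mathbb E|t-B_jt|^2\le\langle M_jt,t\rangle$. For each value of $B_j$, subadditivity and (P4) give
$$-\log\mathbb E_Ge^{-4^j\sigma^2(G-t)}\le2\cdot4^j\sigma^2(B_jt)+2\phi(4^j)+\tfrac12|t-B_jt|^2.$$
Average over $B_j$ and use (15) and (16). For every $\lambda>0$ and every $t$, it follows that
$$-\log\mathbb Ee^{-\lambda\sigma^2(G-t)}\le L\phi(\lambda)+L\lambda\langle\Theta t,t\rangle.\tag{17}$$

Choose a random point $Y$ of $T$, independent of $G$, which is nearly optimal in (6) for the process $\langle\Gamma,t\rangle$. Apply (17) to $t-Y$, conditionally on $Y$. For $t\in T$ this gives
$$\Lambda(\sigma(Y+G-t))\le LI(Q,G)+L\Lambda(|\Theta^{1/2}(t-Y)|)\le LI(Q,G)+L\,\mathbb E\max_{s\in T}\langle\Gamma,s\rangle.$$
The first part of (14) follows from (6), with the random point $Y+G$.

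Return to the original variables, and let $\gamma=(g_1,\dots,g_d)$. The matrices $U=\mathbb E(Z\gamma^{\mathsf T})$, where $Z$ is a function of $\gamma$ with values in $\operatorname{conv}T$, form a compact convex set $\mathcal U$. For every symmetric matrix $S$,
$$\mathbb E\max_{t\in T}\langle S\gamma,t\rangle=\max_{U\in\mathcal U}\operatorname{tr}(SU).$$
Fix $\delta>0$, and put $\Sigma_U=UU^{\mathsf T}+\delta\,\mathrm{Id}$ and $S_U=\Theta(\Sigma_U)^{1/2}$. By Kakutani's fixed point theorem, some $U\in\mathcal U$ maximizes $U'\mapsto\operatorname{tr}(S_UU')$ on $\mathcal U$. Apply (14) with $\Sigma=\Sigma_U$. Then
$$\mathbb E\max_T\langle\Gamma,t\rangle=\operatorname{tr}(S_UU)\le\|S_U\Sigma_U^{1/2}\|_1\le LI(Q,G),$$
and so $\mathbb E\max_T\xi_Q\le LI(Q,G)$.

Write $G=U\gamma+\delta^{1/2}\gamma'$, with $\gamma'$ an independent copy of $\gamma$. Subadditivity and independence give
$$I(Q,G)\le LI(Q,U\gamma)+LI(Q,\delta^{1/2}\gamma').$$
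By (P3), the last term tends to $0$ with $\delta$. The vector $U\gamma$ has the required form. Q.E.D.

For parts (b) and (c) we may assume $0<w(Q)<\infty$. Let $b$ be a positive integer and let $T_b=bK\cap\mathbf R^d$. By comparison, $\mathbb E\sup_{T_b}\xi_Q\le bw(Q)$. So (6) supplies a probability measure $\mu$ on $T_b$ such that
$$f_\lambda(t):=-\log\int e^{-\lambda\sigma^2(t-y)}d\mu(y)\quad\text{satisfies}\quad\sup_{t\in T_b}\int_0^\infty f_\lambda(t)\lambda^{-3/2}d\lambda\le Lbw(Q).\tag{18}$$

**PROOF OF LEMMA 1(b).** This is the usual argument for stationary processes. Take $b=2$. Let $Z$ have the law of $G$ conditioned on $\|G\|\le2$, an event of probability at least $3/4$. Let $G'$ be an independent copy of $G$. By (P2), the triangle inequality and Jensen's inequality,
$$e^{-\phi(\lambda)}\ge\mathbb Ee^{-\lambda\sigma^2(G-G')}\ge\tfrac12\int\big(\mathbb Ee^{-2\lambda\sigma^2(Z-y)}\big)^2d\mu(y)\ge\tfrac12e^{-2\mathbb Ef_{2\lambda}(Z)}.$$
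Also $\sigma(G)\le(1+\|G\|)\sup_K\sigma$, so that $\phi(\lambda)\le\lambda\mathbb E\sigma^2(G)\le L\lambda w(Q)^2$. Use the first bound for $\lambda\ge w(Q)^{-2}$ and the second for smaller $\lambda$, and integrate. Q.E.D.

**PROOF OF LEMMA 1(c).** An admissible vector may have very large norm. We replace it by an almost bounded vector whose marginals all have nearly Gaussian entropy. For a single marginal, this is a volume estimate of the kind proved for cotype 2 spaces by Bourgain and Milman [1]. We need it for all marginals at once. The device of damping the higher chaoses and then iterating is familiar from factorization theory [14].

Let $G=\sum_{j\le N}g_jt_j$ be admissible. The functional $\sum\epsilon_jx_j\mapsto\sum\langle t_j,x_j\rangle$ has norm at most $\kappa$ on its domain in $L^1(\{\pm1\}^N;E)$. By the Hahn–Banach theorem there is $\Phi:\{\pm1\}^N\to\kappa K$ with $\mathbb E\epsilon_j\Phi=t_j$. We may take $\Phi$ odd.

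Let $\gamma=(g_1,\dots,g_N)$ and $\Psi(\gamma)=(\pi/2)^{1/2}\Phi(\operatorname{sign}\gamma)$. Then $\Psi$ is odd, $\|\Psi\|\le2\kappa$, and the first Hermite component of $\Psi$ is $G$. As $\Psi$ takes finitely many values, $\mathbb E\Psi\otimes\Psi=4\kappa^2\operatorname{Cov}G'$ for an admissible $G'$. For $0<\tau\le1$ put
$$Z=\tau^{-1}\mathbb E_{\gamma'}\Psi\big(\tau\gamma+(1-\tau^2)^{1/2}\gamma'\big),\qquad R=Z-G,$$
where $\gamma'$ is an independent copy of $\gamma$. This operation multiplies the Hermite component of degree $k$ by $\tau^{k-1}$. So $R$ is centered and uncorrelated with $G$, and
$$\|Z\|\le2\kappa/\tau,\qquad\operatorname{Cov}R\preceq4\kappa^2\tau^4\operatorname{Cov}G'.$$

Start from the given vector $G_0=G$ and iterate, using $\tau^2=2^{-l-5}/\kappa$ and new independent Gaussian variables at step $l$. We obtain admissible vectors $G_l$ and independent pairs $(G_l,Z_l)$ such that, with $R_l=Z_l-G_l$,
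$$\sum_l2^{-l}\|Z_l\|\le40\kappa^{3/2},\qquad\operatorname{Cov}R_l\preceq4^{-l-4}\operatorname{Cov}G_{l+1}.$$

Fix $n$. The vectors $G_0,\dots,G_n$ and $Z_0,\dots,Z_{n-1}$ lie in a finite-dimensional subspace. Add to $G_n$ an independent admissible vector which is nondegenerate in this subspace, and keep the name $G_n$. For $0\le l\le n$ put
$$H_l=\sum_{i<l}2^{-i}Z_i+\sum_{l\le i\le n}2^{-i}G_i.$$
Identify the subspace with $\mathbf R^d$ in such a way that $H_0$ is standard. We claim that
$$D(\Pi_FH_n\|\Pi_FH_0)\le\tfrac12\dim F\quad\text{for every subspace }F.\tag{19}$$

We use a form of the Wasserstein continuity of differential entropy $h$, due to Polyanskiy and Wu [15]. Let $\Gamma$ be a nondegenerate centered Gaussian vector in $\mathbf R^k$, independent of a square integrable pair $(A,B)$. If $\mathbb E(A-B)\otimes(A-B)\preceq\rho^2\operatorname{Cov}\Gamma$, then
$$h(A+\Gamma)\le h(B+\Gamma)+(\rho+\rho^2/2)k.\tag{20}$$
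To prove this, make $\Gamma$ standard and let $e^{-\psi}$ be the density of $B+\Gamma$. The function $\psi(y)-|y|^2/2$ is concave. Also $\nabla\psi(B+\Gamma)=\mathbb E(\Gamma\mid B+\Gamma)$, which has second moment at most $k$. Therefore
$$h(A+\Gamma)\le\mathbb E\psi(A+\Gamma)\le\mathbb E\psi(B+\Gamma)+k^{1/2}\|A-B\|_2+\tfrac12\|A-B\|_2^2,$$
and (20) follows.

For $l<n$, the vectors $H_l$ and $H_{l+1}$ share the nondegenerate Gaussian summand $\Gamma_l=\sum_{l<i\le n}2^{-i}G_i$, which is independent of their other terms. Their difference $2^{-l}R_l$ has covariance at most $\rho_l^2\operatorname{Cov}\Gamma_l$, where $\rho_l=2^{-l-3}$. Apply (20) to the projections on $F$ and sum over $l$:
$$h(\Pi_FH_0)-h(\Pi_FH_n)\le(\tfrac14+\tfrac1{96})\dim F.$$
Moreover, $\mathbb EH_n\otimes H_n=\mathrm{Id}+\sum_{l<n}4^{-l}\operatorname{Cov}R_l\preceq(1+\frac1{48})\mathrm{Id}$. Since
$$D(\Pi_FH_n\|\Pi_FH_0)=h(\Pi_FH_0)-h(\Pi_FH_n)+\tfrac12(\mathbb E|\Pi_FH_n|^2-\dim F),$$
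this proves (19).

Write $H_n=Z+S$, where now $Z=\sum_{i<n}2^{-i}Z_i$ and $S=2^{-n}G_n$. Then $Z\in T_b$ for $b=\lceil40\kappa^{3/2}\rceil$, and
$$\mathbb E\sigma^2(S)\le\int\min(4,2\cdot4^{-n}\|x\|^2)\,dQ=:\eta_n\to0.$$
Fix $\lambda$, take $\mu$ and $f_\lambda$ from (18), and put $m=\mathbb Ef_\lambda(Z)$. Given $(Z,S)$, let $Y$ have density $e^{f_\lambda(Z)-\lambda\sigma^2(Z-y)}$ with respect to $\mu$. The mean relative entropy of this conditional law with respect to $\mu$ equals $m-\lambda\mathbb E\sigma^2(Z-Y)$. Hence $\lambda\mathbb E\sigma^2(Z-Y)\le m$, and the mutual information of $H_n$ and $Y$ is at most $m$.

Let $H',H''$ be conditionally independent copies of $H_n$ given $Y$, and put $V=(H'-H'')/\sqrt2$. Conditioning on $Y$ increases the mean relative entropy in (19) by at most the mutual information. The map $(y,z)\mapsto(y-z)/\sqrt2$ takes a pair of independent standard Gaussian vectors to a standard one. So convexity and data processing give
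$$D(\Pi_FV\|\Pi_FH_0)\le\dim F+2m.$$
By subadditivity, $\lambda\mathbb E\sigma^2(\sqrt2V)\le16(m+\lambda\eta_n)$. Apply Lemma 2 to the image of $Q$ under $x\mapsto\sqrt2x$, and use (P2):
$$\phi_{Q,G}(\lambda)\le\phi_{Q,\sqrt2H_0}(\lambda)\le L(\mathbb Ef_\lambda(Z)+\lambda\eta_n).$$
By (18), for each finite $\lambda_0$,
$$\int_0^{\lambda_0}\phi_{Q,G}(\lambda)\lambda^{-3/2}d\lambda\le Lbw(Q)+L\lambda_0^{1/2}\eta_n.$$
Let $n\to\infty$, and then $\lambda_0\to\infty$. Q.E.D.

**PROOF OF LEMMA 1(d).** Almost every $G_\omega$ lies in the support of $G$. We may therefore assume that $G$ is standard in $\mathbf R^d$, and that $I:=I(Q,G)<\infty$.

For $j\in\mathbf Z$, let $W_j$ be the sum of the subspaces given by Lemma 2 for the values $\lambda=4^i$, $i\le j$. These spaces increase with $j$, and $W_j=\{0\}$ for $j$ near $-\infty$. Put
$$n_j=\dim W_j,\qquad\delta_j^2=\int\min(1,\operatorname{dist}(x,W_j)^2)\,dQ.$$
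By (13) and (P1),
$$\sum_j(2^{-j}n_j+2^j\delta_j^2)\le LI.\tag{21}$$
In particular, $Q$ is carried by the largest of the $W_j$.

Let $y(x)$ be the projection of $x$ onto the smallest $W_j$ which is within distance $1$ of $x$, and let $r(x)=x-y(x)$. If $\operatorname{dist}(x,W_j)\le1$, then $y(x)\in W_j$. Since $|r|\le1$, it follows that
$$Q(y(x)\notin W_j)\le\delta_j^2,\qquad\int\operatorname{dist}(r(x),W_j)^2dQ\le\delta_j^2.$$
Let $\Theta=\int r\otimes r\,dQ$. Splitting $\Theta^{1/2}$ along the spaces $W_{j+1}\ominus W_j$, and using (21), we get
$$\operatorname{tr}\Theta^{1/2}\le\sum_jn_{j+1}^{1/2}\delta_j\le LI.$$

Let $\tilde Q$ and $\tilde Q_\omega$ be the images of $Q$ and $Q_\omega$ under $y$, and let $\Theta_\omega=\int r\otimes r\,dQ_\omega$. We have $|\sigma_{Q_\omega}(t)-\sigma_{\tilde Q_\omega}(t)|\le\langle\Theta_\omega t,t\rangle^{1/2}$, and likewise without $\omega$. By (P3),
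$$I(\tilde Q,G)\le LI,\qquad I(Q_\omega,G_\omega)\le L\big(I(\tilde Q_\omega,G_\omega)+\|\Theta_\omega^{1/2}\Sigma_\omega^{1/2}\|_1\big).\tag{22}$$
For a positive definite matrix $N$, the Cauchy–Schwarz inequality gives
$$\|\Theta_\omega^{1/2}\Sigma_\omega^{1/2}\|_1\le(\operatorname{tr}\Theta_\omega N^{-1})^{1/2}(\operatorname{tr}N\Sigma_\omega)^{1/2}.$$
Take $N=\Theta^{1/2}+\delta\,\mathrm{Id}$ and let $\delta\to0$. The mean of the left side is then at most $\operatorname{tr}\Theta^{1/2}\le LI$.

For the other term in (22), fix $j$. The part of $\tilde Q_\omega$ outside $W_j$ contributes at most $4\tilde Q_\omega(W_j^c)$ to $\sigma^2(t)$. The contribution of the part inside $W_j$ depends only on $\Pi_{W_j}t$. For that part, use (P2) to replace $G_\omega$ by $G_\omega+G$, with $G$ independent. Then apply (P4) and Jensen's inequality. The result is
$$\phi_{\tilde Q_\omega,G_\omega}(4^j)\le4^{j+1}\tilde Q_\omega(W_j^c)+\phi_{\tilde Q_\omega,G}(4^j)+\tfrac12\operatorname{tr}(\Pi_{W_j}\Sigma_\omega).$$
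By the concavity in (P1), the mean of the right side is at most
$$4^{j+1}\delta_j^2+\phi_{\tilde Q,G}(4^j)+\tfrac12n_j.$$
Multiply by $2^{-j}$ and sum over $j$. By (21) and (22), $\mathbb E_\omega I(\tilde Q_\omega,G_\omega)\le LI$. Q.E.D.
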